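# Trading Interaction Order for Layers in Hypergraphon Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a finite-state, finite-horizon mean field game on a $k$-uniform hypergraphon, $k\ge3$, can be reproduced on $D$ layers of lower order. The new game keeps the same states, actions and time steps. Under every policy, it must match the payoffs of all but a small fraction $p$ of the agents. For Lipschitz games on $s$-Hölder hypergraphons, we prove that the optimal worst-case error with graph layers is $D^{-1-s}\sqrt{\min\{D,\log(1/p)\}}$, up to constants. This includes measurable hypergraphons ($s=0$). With layers of order $k-1$, the optimal error is $D^{-s-(k-1)/2}$ up to logarithmic factors, provided that $s>0$, $p$ is fixed, and the sensitivity of the new rewards to the mean field is bounded by a sufficiently large power of $D$. Under the same conditions, we determine the exponent for every intermediate order within a factor of four.

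> An agent that responds nonlinearly to several pairwise networks can imitate an agent that interacts in groups. This raises the question of whether large games need hyperedges at all. We answer by counting layers. Pairwise layers can replace hyperedges to any accuracy, and we find how many are required. The best replacement lets different agents measure different random features of the population, and a two-step betting game shows that it cannot be improved.

## I. Introduction

Cui, KhudaBukhsh and Koeppl [1] introduced mean field games on multi-layer hypergraphons, proved that equilibria exist, and related them to approximate equilibria on finite hypergraphs. Their model extends graphon games [2] in two directions: an interaction may involve more than two agents, and an agent may respond nonlinearly to several layers. For computations, they cut the space of agents into intervals, which reduces the interaction to finitely many population averages. For Lipschitz data, a step approximation on $D$ intervals has error $O(1/D)$. We ask how far such a reduction can be improved, and more generally how much of the first extension is contained in the second.

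The reducibility of higher-order dynamics is much debated. Neuhäuser et al. [3] define an effective order through additive decompositions of the update rule. Peixoto et al. [4] argue that graphs with unrestricted node rules contain hypergraph models. Rommens et al. [5] reply that the order of an additive decomposition is invariant under exact changes of representation. The model of [1] lies between these settings, because each layer is averaged before an arbitrary nonlinear rule combines the layers. An obstruction to additive decompositions therefore does not apply to it.

The closest quantitative results concern low-rank approximation. A tensor of unit Frobenius norm has a rank-$D$ approximation with uniform error $O(D^{-1/2})$ on unit vectors [6, 7]. Combined with a step approximation, this suggests the rate $D^{-3/2}$ for Lipschitz hypergraphons. We show that this rate is optimal only when exponentially few agents may be excused. When a fixed small fraction may be excused, as in the equilibrium notion of [1], the optimal rate is $D^{-2}$.

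We make three contributions. (i) For graph layers, we determine the worst-case error up to constants, jointly in the number of layers and the excused fraction. The lower bound allows arbitrarily large Lipschitz constants. (ii) For layers of order $k-1$, Hölder hypergraphons, a fixed small excused fraction and polynomially sensitive rewards, we determine the error up to logarithmic factors. (iii) Under the conditions of (ii), we bound the exponent for all intermediate orders. For any fixed order, it tends to the graph exponent as $k\to\infty$. We know of no earlier lower bounds for this problem.

Several of our tools are borrowed. The random measurements are sign sketches in the sense of Alon, Matias and Szegedy [8]; see [9] for sketches of quadratic forms. Treating the leading singular directions exactly and sketching the rest is the idea behind the Hutch++ trace estimator [10], whose cost has a similar factor $\sqrt{\log(1/p)}$. One of our lower bounds adapts the argument of Babai et al. [11] for simultaneous messages.

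Section II defines the problem, and Section III states the results. Section IV constructs the games behind the lower bounds. The proofs are in the Appendix.

*Notation.* We write $\mathbb I=[0,1]$, with Lebesgue measure. The Euclidean or Frobenius norm is $|\cdot|$, the $\ell_1$ and $\ell_\infty$ norms are $|\cdot|_1$ and $|\cdot|_\infty$, and $\|\cdot\|_q$ is the $L^q$ norm of a function or random variable. Throughout, $k\ge3$ and $m=k-1$. Positive constants $c,C$ may change between lines and depend only on the parameters $k,s,b$ of Assumption 1.

## II. Mathematical Model

### A. Multi-layer games

We use the limiting model of [1]. A game has a finite state space $\mathbb X$, a finite action space $\mathbb U$, times $0,\dots,T-1$, an initial law $\mu_0$ and finitely many layers. A *layer of order* $h+1\ge2$ is a symmetric measurable function $V:\mathbb I^{h+1}\to[0,1]$. Layers of order two are *graph layers*.

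Given state laws $\mu=(\mu^\beta)_{\beta\in\mathbb I}$, the layer $V$ shows agent $\alpha$ the sub-probability vector
$$
z\longmapsto\int_{\mathbb I^h}V(\alpha,\beta)\prod_{i=1}^h\mu^{\beta_i}(z_i)\,d\beta,\qquad z\in\mathbb X^h. \tag{1}
$$
The neighborhood mean field $\nu^\alpha(\mu)$ lists these vectors over all layers. The hypergraphons of [1] have further coordinates, indexed by subsets of vertices. These are integrated out in the neighborhood mean field, so we omit them.

The transitions $P_t(\cdot\mid x,u,\nu)$ and rewards $R_t(x,u,\nu)$ are common to all agents and Lipschitz in $\nu$, with respect to $\ell_1$ norms. A policy draws an action from the time and the agent's own state. A measurable profile $\pi=(\pi^\alpha)$ of policies generates state laws by $\mu^\alpha_0=\mu_0$ and
$$
\mu^\alpha_{t+1}=\sum_{x,u}\mu_t^\alpha(x)\,\pi_t^\alpha(u\mid x)\,P_t(\cdot\mid x,u,\nu^\alpha(\mu_t)).
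$$
Let $J_\alpha(\pi,\hat\pi)$ be the expected total reward of agent $\alpha$ when it uses the policy $\hat\pi$ against these laws. The profile $\pi$ is an *equilibrium* if every $\pi^\alpha$ maximizes $J_\alpha(\pi,\cdot)$.

**Assumption 1.** Fix $s\in[0,1]$ and $b\ge2$. The game $G$ has one layer $W$, of order $k$, with $|W(a)-W(a')|\le|a-a'|_\infty^s$. For $s=0$ this is no restriction. Moreover, $|\mathbb X|,|\mathbb U|,T\le b$, the rewards satisfy $|R_t|\le1$, and $P_t,R_t$ are $1$-Lipschitz.

### B. Emulation

An *emulator* of $G$ is a game $G'$ with the same $\mathbb X,\mathbb U,T,\mu_0$. Its layers, transitions and rewards are Lipschitz and otherwise arbitrary. Primes denote its quantities.

**Definition 1.** The game $G'$ is an *$(\varepsilon,p)$-emulator* if, for every profile $\pi$,
$$
\sup_{\hat\pi}|J_\alpha(\pi,\hat\pi)-J'_\alpha(\pi,\hat\pi)|\le\varepsilon
$$
outside a set of agents of measure at most $p$. The set may depend on $\pi$.

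This is the kind of guarantee that [1, Corollary 1] provides between a finite game and its limit. It implies that, when an equilibrium of either game is played in the other, all but a fraction $p$ of the agents are within $2\varepsilon$ of a best response.

The total mass of (1) is the degree of $\alpha$, which does not depend on the profile. We therefore say that $G'$ has *sensitivity at most* $\Lambda$ if its rewards are $\Lambda$-Lipschitz in $\nu$ whenever the total mass in each layer is held fixed. A Lipschitz constant of the rewards is always such a bound.

Let $e_j(D,p,\Lambda)$ be the infimum of all $\varepsilon$ such that every game satisfying Assumption 1 has an $(\varepsilon,p)$-emulator with at most $D$ layers, all of order at most $j$, and sensitivity at most $\Lambda$. We write $e_j(D,p)$ when the sensitivity is unrestricted.

## III. Theoretical Results

### A. Graph layers

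**Theorem 1.** *Let $k\ge3$ and $s\in[0,1]$. For all $D\ge1$ and $0<p\le10^{-3}$,*
$$
c\,\frac{\sqrt{\min\{D,\log(1/p)\}}}{D^{1+s}}\le e_2(D,p)\le C\,\frac{\sqrt{\min\{D,\log(1/p)\}}}{D^{1+s}}.
$$

The order $k$ affects only the constants. The rate $D^{-1-s}$ for fixed $p$ requires different agents to observe different statistics. If they all share the same statistics, as in a step approximation, the lower bound rises to $cD^{-1/2-s}$ (Remark 2).

### B. Layers of higher order

For $3\le j<k$, define
$$
\theta_-=s+\frac12\max\Big\{2,\Big\lfloor\frac{k-1}{k-j}\Big\rfloor\Big\},\qquad
\theta_+=\min\Big\{s+\frac j2,\ (1+s)\frac{k-2}{k-j}\Big\}.
$$

**Theorem 2.** *Let $3\le j<k$ and $s\in(0,1]$. There is $C_0=C_0(k,s,b)\ge1$ such that, for all $D\ge2$, $0<p\le10^{-k}$ and $D^{C_0}\le\Lambda<\infty$,*
$$
c\,(D\log\Lambda)^{-\theta_+}\le e_j(D,p,\Lambda)\le Cp^{-1/2}D^{-\theta_-}.
$$

The two exponents agree when the order is lowered by one.

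**Corollary 1.** *Under the conditions of Theorem 2,*
$$
c\,(D\log\Lambda)^{-s-(k-1)/2}\le e_{k-1}(D,p,\Lambda)\le Cp^{-1/2}D^{-s-(k-1)/2}.
$$
*For every $j$ we have $\theta_+\le4\theta_-$. For fixed $j$, both exponents tend to $1+s$ as $k\to\infty$.*

Solving these bounds for $D$ gives the worst-case number of layers needed for a small error $\varepsilon$.

| Hypergraphon | Layers allowed | Number of layers |
|---|---|---|
| Measurable | graphs | $\Theta(\min\{\varepsilon^{-2},\ \varepsilon^{-1}\log^{1/2}(1/p)\})$ |
| Lipschitz | graphs | $\Theta(\min\{\varepsilon^{-2/3},\ \varepsilon^{-1/2}\log^{1/4}(1/p)\})$ |
| Lipschitz | order $k-1$, with fixed $p$ and sensitivity polynomial in $1/\varepsilon$ | $\varepsilon^{-2/(k+1)}$, up to a factor $O(\log(1/\varepsilon))$ |

**Remark 1.** The lower bounds remain valid for measurable emulating layers, and when Definition 1 is imposed only at equilibria of $G$. The upper bounds count layers and make no claim of computational efficiency. In their construction, the layers and the dependence of the rules on the degrees may have very large Lipschitz constants.

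## IV. A Parity Betting Game

All our lower bounds use the same dynamics. Let $\mathbb X=\mathbb U=\{-1,1\}$ and $T=2$. Every agent starts in state $1$, and its action becomes its next state. The rewards are
$$
R_0=0,\qquad R_1(x,u,\nu)=u\sum_{z\in\mathbb X^m}z_1\cdots z_m\,\nu(z).
$$
Each agent thus announces a sign, and then bets on the product of the signs announced by the other members of a random hyperedge.

For a kernel $V$ on $\mathbb I^{h+1}$ and a function $f:\mathbb I\to[-1,1]$, write
$$
V[f](\alpha)=\int_{\mathbb I^h}V(\alpha,\beta)\prod_{i=1}^hf(\beta_i)\,d\beta .
$$
If $f(\beta)$ is the mean first action of agent $\beta$, then the bet $u$ earns $u\,W[f](\alpha)$. The first action does not affect the agent's own reward. Hence every $f$, followed by optimal bets, is an equilibrium.

We now encode a sign tensor $A\in\{-1,1\}^{n_1\times\dots\times n_m}$ in the layer. Put $n=\max_in_i$. Split $[1/2,1]$ into $m$ equal intervals, and split the $i$-th of these into $n_i$ equal cells. Let $\psi_{i,a}$ be one full period of the sine on the $a$-th cell, and zero elsewhere. Set
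$$
K(\beta)=\sum_aA_a\prod_{i=1}^m\psi_{i,a_i}(\beta_i),\qquad
W(\alpha_0,\dots,\alpha_m)=\frac12+cn^{-s}\sum_\sigma K(\alpha_{\sigma(1)},\dots,\alpha_{\sigma(m)}),
$$
where $\sigma$ ranges over the permutations of $\{0,\dots,m\}$. Since $|K|\le1$ and $K$ is $Cn$-Lipschitz, Assumption 1 holds for small $c$.

For $x=(x_1,\dots,x_m)$ with $x_i\in[-1,1]^{n_i}$, let $\pi_x$ be an equilibrium with mean first action $f_x=\sum_{i,a}x_{i,a}\psi_{i,a}$. We have $\int f_x=0$ and $\int\psi_{i,a}^2=1/(4mn_i)$. For $\alpha\le1/2$, only permutations fixing $0$ contribute to $W(\alpha,\cdot)$. Therefore
$$
W[f_x](\alpha)=\tau A(x)\quad\text{for }\alpha\le\tfrac12,\qquad \tau=\frac{c\,n^{-s}}{n_1\cdots n_m}, \tag{2}
$$
where $A(x)$ is the multilinear form with coefficients $A$. An emulator must approximately evaluate this form for most of these agents. We will choose $A$ to be a Hadamard matrix, a random tensor, or a reshaped Hadamard matrix.

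## V. Conclusion

For Lipschitz hypergraphon games and a fixed small fraction of excused agents, the error $O(1/D)$ of a step approximation can be improved to order $D^{-2}$ with $D$ graph layers, and no further. Under polynomial sensitivity, even lowering the order by one costs a power of $1/\varepsilon$ in layers.

We have not determined the exact exponent for $3\le j\le k-2$. We also do not know whether the dependence on $\Lambda$ in Theorem 2 can be removed. Emulators with additional states or time steps form a different problem.

## Appendix: Proofs

### 1. Estimating a multilinear form

Let $A$ be an $m$-linear form on $(\mathbb R^M)^m$ with $|A|\le1$. A *scheme of degree $d$* draws an outcome from a finite probability space. The outcome specifies a list of multilinear forms, each in between $1$ and $d$ of the arguments $x_1,\dots,x_m$. It also specifies a polynomial of degree at most $m$ that turns their values into an estimate $\hat A(x)$.

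The *size* of the scheme is the largest length of the list. Its *$q$-error* is the supremum of $\|\hat A(x)-A(x)\|_q$ over $|x_1|,\dots,|x_m|\le1$. We also require all coefficients to be at most $(2M)^C$ in absolute value, which is immediate in the constructions below.

We use the following theorem of Latała [12, Theorem 1]. For an $h$-linear form $B$ and a partition $\mathcal P$ of its arguments, let $\|B\|_{\mathcal P}$ be the largest pairing of $B$ with a product of tensors of unit Frobenius norm, one for each block. Then independent standard Gaussian vectors $g_i$ satisfy
$$
\|B(g_1,\dots,g_h)\|_q\le C_h\sum_{\mathcal P}q^{|\mathcal P|/2}\|B\|_{\mathcal P},\qquad q\ge2. \tag{3}
$$

**Lemma 1.** *For every integer $r\ge1$ and every $q\ge2$, there is a scheme of degree one, size at most $2mr$ and $q$-error at most $C\sqrt{\min\{q,r\}}/r$.*

*Proof.* Flatten $A$ into a matrix whose rows are indexed by its $i$-th argument. Let $\Pi_i$ project onto the leading $\min\{r,M\}$ left singular vectors, and put $\Pi_i^\perp=I-\Pi_i$. The squared singular values sum to at most one. Hence applying $\Pi_i^\perp$ leaves this flattening with operator norm at most $r^{-1/2}$.

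By telescoping, $A(\Pi_1x_1,\dots,\Pi_mx_m)$ is within $mr^{-1/2}$ of $A(x)$. This settles the case $q>r$.

Let $q\le r$. Draw independent uniform sign vectors $\xi_{il}$, and set
$$
S_i=\frac1r\sum_{l=1}^r\xi_{il}\xi_{il}^{\mathsf T},\qquad
\hat x_i=\Pi_ix_i+\Pi_i^\perp S_ix_i,\qquad \hat A(x)=A(\hat x_1,\dots,\hat x_m).
$$
This uses at most $2mr$ linear forms. With $z_i=(S_i-I)x_i$, we have $\hat x_i=x_i+\Pi_i^\perp z_i$. Thus
$$
\hat A(x)-A(x)=\sum_{\varnothing\ne H\subseteq\{1,\dots,m\}}A_H\big((z_i)_{i\in H}\big),
$$
where $A_H$ is obtained by inserting $x_i$ for $i\notin H$ and applying $\Pi_i^\perp$ for $i\in H$.

For a fixed vector $w$, the variable $\langle w,z_i\rangle$ is an average of $r$ independent centered variables of subexponential norm at most $C|w|$. Since $q\le r$, Bernstein's inequality gives
$$
\|\langle w,z_i\rangle\|_q\le C|w|\sqrt{q/r}\le Cr^{-1/2}\|\langle w,g_i\rangle\|_q.
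$$
Apply this to one argument at a time, conditionally on the others, and then use (3). We obtain
$$
\|A_H(z)\|_q\le C\sum_{\mathcal P}r^{-|H|/2}q^{|\mathcal P|/2}\|A_H\|_{\mathcal P}.
$$
If $\mathcal P$ contains a singleton, then $\|A_H\|_{\mathcal P}\le r^{-1/2}$. Its term is then at most $(q/r)^{|\mathcal P|/2}r^{-1/2}\le\sqrt q/r$. Otherwise $|H|\ge2|\mathcal P|$ and $\|A_H\|_{\mathcal P}\le1$, so its term is at most $(\sqrt q/r)^{|\mathcal P|}\le\sqrt q/r$. ∎

**Lemma 2.** *Suppose $\lambda=\lfloor m/(k-j)\rfloor\ge2$. For every integer $r\ge1$, there is a scheme of degree $j-1$, size at most $2mr$ and $2$-error at most $(2/r)^{\lambda/2}$.*

*Proof.* Divide the arguments into $\lambda$ blocks of size at least $k-j$. The complement of each block has at most $j-1$ elements. So does each block, since it lies in the complement of another.

Let $y_i$ be the tensor product of the arguments in block $i$, and regard $A$ as a form in $y_1,\dots,y_\lambda$. Define independent matrices $S_i$ as above on the block spaces, and put $z_i=(I-S_i)y_i$. By telescoping,
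$$
\hat A:=A(y)-A(z)=\frac1r\sum_{i=1}^{\lambda}\sum_{l=1}^r\langle\xi_{il},y_i\rangle\,A(z_1,\dots,z_{i-1},\xi_{il},y_{i+1},\dots,y_\lambda).
$$
Each of the $2\lambda r$ factors is multilinear in at most $j-1$ of the original arguments.

A uniform sign vector $\xi$ satisfies $\operatorname{Var}(\langle\xi,w\rangle\langle\xi,y\rangle)\le2|w|^2|y|^2$. Hence $\mathbb E z_iz_i^{\mathsf T}\preceq(2/r)I$, and independence gives $\mathbb EA(z)^2\le(2/r)^\lambda$. ∎

### 2. From schemes to symmetric layers

Each agent will run a scheme, with the outcome determined by its label. The difficulty is that layers are symmetric, so the measurements of different agents interfere. We separate them by the binary digits of their labels, at the cost of a constant factor.

**Lemma 3.** *Let $\theta\in[1/2,k]$, $\kappa\ge1$ and $2\le q<\infty$. Suppose that, for all $M$ and $r$, every form $A$ as above has a scheme of degree $j-1$, size at most $2mr$ and $q$-error at most $\kappa r^{-\theta}$. Then, for every $D\ge1$, each game satisfying Assumption 1 has an emulator with at most $D$ layers of order at most $j$ such that*
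$$
\Big\|\sup_{\hat\pi}|J_\alpha(\pi,\hat\pi)-J'_\alpha(\pi,\hat\pi)|\Big\|_{L^q(d\alpha)}\le C\kappa D^{-s-\theta}\quad\text{for all }\pi.
$$
*If $s>0$, the sensitivity is at most $D^C$.*

*Proof.* For $D$ below any fixed constant, zero rewards suffice. It is therefore enough to take a power of two $r\ge2$ and achieve error $C\kappa r^{-s-\theta}$ with $Cr$ layers. Steps 1–4 estimate $W[f]$ for every measurable $f:\mathbb I\to[-1,1]$. Step 5 builds the game.

*Step 1: the coarse part.* Put $\rho=1-2^{-m}$ and $L=\lceil\theta\log r/\log(1/\rho)\rceil$. Let $W^{(n)}$ be the average of $W$ on the grid of cubes of side $1/n$. Choose a power of two $M\ge\max\{r,2^L\}$ with
$$
\|W-W^{(M)}\|_q\le r^{-s-\theta}.
$$
If $s>0$, we can take $M\le r^C$. By Jensen's inequality, replacing $W$ by $W^{(M)}$ changes $W[f]$ by at most $r^{-s-\theta}$ in $L^q$.

The value $W^{(r)}[f](\alpha)$ is a polynomial in the integrals $\int_Ef$ over the $r$ grid intervals $E$. Given $\alpha$, these integrals can be read from the constant graph kernel and the kernels $\mathbf 1_E(\alpha)+\mathbf 1_E(\beta)$. It remains to estimate $Z[f]$ for $Z=W^{(M)}-W^{(r)}$, which satisfies $|Z|\le r^{-s}$ pointwise.

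*Step 2: levels.* The *level* of $(\alpha,\beta_1,\dots,\beta_m)$ is the first $\ell$ for which the $\ell$-th binary digit of every $\beta_i$ differs from that of $\alpha$. For fixed $\alpha$, the tuples $\beta$ of level at least $\ell$ have measure $\rho^{\ell-1}$. Levels above $L$ thus contribute at most $r^{-s}\rho^L\le r^{-s-\theta}$, and we discard them.

For $\ell\le L$, let $Z_\ell$ equal $Z$ on level $\ell$ and zero elsewhere. It is constant on the grid cubes of side $1/M$. Let $I_1,\dots,I_M$ be the grid intervals, and put $x_a=\sqrt M\int_{I_a}f$, so that $|x|\le1$. For $\alpha\in I_a$,
$$
Z_\ell[f](\alpha)=A_{a,\ell}(x,\dots,x),\qquad |A_{a,\ell}|=\|Z_\ell(\alpha,\cdot)\|_2\le r^{-s}\rho^{(\ell-1)/2}.
$$
Here $A_{a,\ell}$ is an $m$-linear form in only those coordinates whose intervals differ from $I_a$ in the $\ell$-th digit.

After normalizing $A_{a,\ell}$, apply a scheme on these coordinates with parameter $r_\ell=\lceil r\rho^{\ell/(4\theta)}\rceil$. We have $\sum_{\ell\le L}r_\ell\le Cr$. The $q$-errors sum to at most
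$$
\kappa r^{-s-\theta}\sum_{\ell\ge1}\rho^{(\ell-1)/2-\ell/4}\le C\kappa r^{-s-\theta}.
$$
Split $I_a$ into subintervals whose relative lengths are the probabilities of the joint outcomes of these $L$ schemes. Each agent uses the outcome of its subinterval. For any fixed $f$, the vector $x$ is the same for all agents. The displayed bound is therefore a bound in $L^q(d\alpha)$, valid for every $f$.

*Step 3: symmetry.* Group the forms used by the agents according to the level $\ell$, the agent's $\ell$-th digit $d$, the number $h\le j-1$ of arguments, and the position in the list. There are at most $Cr$ groups.

Each group defines a step kernel $g(\alpha;\beta_1,\dots,\beta_h)$ such that $g[f](\alpha)$ is the value needed by $\alpha$. We set $g=0$ for agents with no form in the group. Then $g$ vanishes unless the $\ell$-th digit of $\alpha$ is $d$ and that of every $\beta_i$ is $1-d$. Define the symmetric kernel
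$$
V(\beta_0,\dots,\beta_h)=\frac1{h!}\sum_\sigma g(\beta_{\sigma(0)};\beta_{\sigma(1)},\dots,\beta_{\sigma(h)}).
$$
If $\beta_0=\alpha$ has digit $d$, only permutations fixing $0$ contribute. Hence $V[f](\alpha)=g[f](\alpha)$ for these agents. The other agents ignore $V$.

Finally, replace each nonconstant kernel $V$ from Steps 1 and 3 by $\frac12+V/(2\|V\|_\infty)$, which takes values in $[0,1]$. The added term $\frac12(\int f)^h$ is known from the constant graph layer and can be subtracted.

*Step 4: regularity.* We now have layers $V_1,\dots,V_{D'}$ with $D'\le Cr$, a finite partition of $\mathbb I$ into intervals $E$, and polynomials $\Phi_E$. An agent $\alpha\in E$ estimates $W[f](\alpha)$ by $\Phi_E((V_d[f](\alpha))_d)$. The polynomials have degree at most $m$ and coefficients at most $M^C$, so they are $M^C$-Lipschitz on $[-1,1]^{D'}$.

Approximate the layers in $L^q$ by symmetric Lipschitz functions with values in $[0,1]$. Approximate the indicators $\mathbf 1_E$ in $L^q$ by a Lipschitz partition of unity $\chi_E$, and use the estimate $\Phi(\alpha,y)=\sum_E\chi_E(\alpha)\Phi_E(y)$. Sufficiently fine approximations add at most $r^{-s-\theta}$ to the error, uniformly in $f$. The function $\Phi$ is still $M^C$-Lipschitz in $y$.

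Add the graph layer $(\alpha+\beta)/2$. Its total mass $\alpha/2+1/4$ reveals the label, so the rule needs no explicit dependence on $\alpha$. For masses outside $[1/4,3/4]$, clip the recovered label to $\mathbb I$.

*Step 5: the game.* For $z\in\mathbb X^m$ and $\sigma\in\{-1,1\}^m$, put $f_{\sigma,z}(\beta)=\frac1m\sum_i\sigma_i\mu^\beta(z_i)$. Since $W$ is symmetric, polarization gives
$$
\nu^\alpha(\mu)(z)=\frac{m^m}{2^mm!}\sum_\sigma\sigma_1\cdots\sigma_m\,W[f_{\sigma,z}](\alpha).
$$
Each $V_d[f_{\sigma,z}](\alpha)$ is a fixed linear function, with coefficients in $[-1,1]$, of the vector (1) for $V_d$. Insert our estimates into the polarization formula, and take the Euclidean projection onto the sub-probability vectors. This defines a Lipschitz map $\Gamma$ such that, for every $\mu$,
$$
\big\|\,|\Gamma(\nu'^{\alpha}(\mu))-\nu^\alpha(\mu)|_1\big\|_{L^q(d\alpha)}\le\delta:=C\kappa r^{-s-\theta}.
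$$
Define $P'_t$ and $R'_t$ by composing $P_t$ and $R_t$ with $\Gamma$. The sensitivity is at most $M^C$, which is at most $r^C$ if $s>0$.

Fix a profile, and set
$$
a_t(\alpha)=|\mu^\alpha_t-\mu'^\alpha_t|_1,\qquad d_t(\alpha)=|\nu^\alpha(\mu_t)-\Gamma(\nu'^\alpha(\mu'_t))|_1.
$$
Telescoping the product in (1) gives $\|d_t\|_q\le\delta+m\|a_t\|_q$. The transitions give $a_0=0$ and $a_{t+1}\le a_t+d_t$. Hence $\|d_t\|_q\le C\delta$ for all $t<T$.

Under any policy $\hat\pi$, the two state laws of agent $\alpha$ at time $t$ differ by at most $\sum_{t'<t}d_{t'}(\alpha)$ in $\ell_1$. Its two payoffs therefore differ by at most $T\sum_td_t(\alpha)$. This proves the lemma. ∎

### 3. What an emulator can compute

Consider the game of Section IV, and put $r=2^{j-1}D$. Call a pair $(Q,F)$ *admissible* if:

- $Q$ is a list of $r$ polynomials in $x$ of degree at most $j-1$, each with coefficients of total absolute value at most one;
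- $F:\mathbb R^r\to\mathbb R$ is $(\Lambda/\tau)$-Lipschitz for the $\ell_1$ norm, or merely continuous if $\Lambda=\infty$.

**Lemma 4.** *Suppose a random input $x$ and a number $p'$ satisfy $\Pr(|A(x)-F(Q(x))|\ge\Delta)\ge p'$ for every admissible pair. Then $e_j(D,p,\Lambda)\ge\tau\Delta$ for all $p<p'/2$.*

*Proof.* Fix an emulator. Its neighborhood mean fields at time zero do not depend on the profile. Under $\pi_x$ we therefore have
$$
\mu'^\beta_1(z)=\frac{p_++p_-}2+f_x(\beta)\frac{p_+-p_-}2,
$$
where $p_\pm\in[0,1]$ depend only on $\beta$ and $z$. This is affine in $x$, with coefficients of total absolute value at most one. By (1), the entries of $\nu'^\alpha(\mu'_1)$, padded with zeros, form a list $Q_\alpha$ as above. The total masses of the layers do not depend on $x$.

Let $\hat\pi$ always play $1$. Then $J'_\alpha(\pi_x,\hat\pi)=\tau F_\alpha(Q_\alpha(x))$, where $F_\alpha$ is Lipschitz on the range of $Q_\alpha$ with constant at most $\Lambda/\tau$. Extend it to $\mathbb R^r$ with the same constant.

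By (2), $J_\alpha(\pi_x,\hat\pi)=\tau A(x)$ for $\alpha\le1/2$. Fubini's theorem now gives an $x$ for which the payoffs differ by at least $\tau\Delta$ on a set of agents of measure at least $p'/2$. ∎

Below, any unused argument of $A$ has dimension $n_i=1$ and is fixed at $x_i=1$.

### 4. Proof of Theorem 1

*Upper bound.* Put $q=\log(1/p)>2$. By Lemma 1, we may apply Lemma 3 with either $(\theta,\kappa)=(1,C\sqrt q)$ or $(\theta,\kappa)=(1/2,C)$. Markov's inequality turns an $L^q$ bound into an $(\varepsilon,p)$ bound at the cost of the factor $p^{-1/q}=e$. The better of the two choices gives the claim.

*Lower bound.* Let $n$ be a power of two with $4D\le n<8D$. Let $H$ be an $n\times n$ Hadamard matrix, so that $H^{\mathsf T}H=nI$, and take $A(u,v)=u^{\mathsf T}Hv$. Choose $v$ uniformly from $[-1,1]^n$. Independently, choose $u$ with density
$$
\varrho(u)=\prod_{a=1}^n\varphi(u_a)^2,\qquad\varphi(t)=\cos(\pi t/2)\mathbf 1_{[-1,1]}(t).
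$$
An admissible $Q$ is affine. The rows of its linear part in $u$ span a space $\mathcal V$ of dimension at most $2D\le n/2$, which does not depend on $v$.

We first show by a volume argument that $Hv$ is usually far from $\mathcal V$. Put $\delta=10^{-3}$ and $w=Hv/\sqrt n$. The density of $w$ is at most $2^{-n}$, and $|w|_1\le n$.

The $\ell_1$ ball of radius $2n$ in $\mathcal V$ has a $\delta n$-net of size at most $(5/\delta)^{n/2}$. If $w$ is within $\ell_1$ distance $\delta n$ of $\mathcal V$, it is within $2\delta n$ of this net. An $\ell_1$ ball of that radius in $\mathbb R^n$ has volume $(4\delta n)^n/n!\le(4e\delta)^n$. The event therefore has probability at most
$$
(2e\sqrt{5\delta})^n\le\tfrac12 .
$$
Outside this event, duality between $\ell_1$ and $\ell_\infty$ provides a vector $h$ with
$$
h\perp\mathcal V,\qquad|h|_\infty\le1,\qquad h^{\mathsf T}Hv\ge\delta n^{3/2}. \tag{4}
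$$

Fix such $v$ and $h$, and define $\eta\in(0,1/2]$ by $4n\eta^2=\min\{n,\frac12\log(1/p)\}$. The inputs $(u,v)$ and $(u+\eta h,v)$ have the same image under $Q$. At least one of them therefore has error at least
$$
\Delta=\tfrac12\eta\delta n^{3/2}.
$$

We finish with Le Cam's two-point argument. Since $\|\varphi\|_2=1$ and $\|\varphi'\|_2=\pi/2$, for $|a|\le1/2$ we have
$$
\int\varphi(t)\varphi(t+a)\,dt\ge1-\pi^2a^2/8\ge e^{-2a^2}.
$$
By the Cauchy–Schwarz inequality,
$$
\int\min\{\varrho(u),\varrho(u+\eta h)\}\,du\ge\frac12\Big(\int\sqrt{\varrho(u)\varrho(u+\eta h)}\,du\Big)^2\ge\frac12e^{-4n\eta^2}\ge\frac{\sqrt p}2 .
$$
The left side is at most twice the conditional probability of an error of at least $\Delta$. The unconditional probability is thus at least $\sqrt p/8>2p$. Lemma 4, with $\tau=cn^{-s-2}$, gives
$$
e_2(D,p)\ge c\eta n^{-s-1/2}\ge cD^{-1-s}\sqrt{\min\{D,\log(1/p)\}}.\qquad∎
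$$

**Remark 2.** Suppose all neighborhood mean fields of the emulator are determined by the same $2D$ linear functionals of $\mu$. Then one space $\mathcal V$ serves all agents. For $h,v$ as in (4), no agent distinguishes the inputs $(h,v)$ and $(-h,v)$. At one of the two, at least a quarter of all agents have payoff error at least $\tau\delta n^{3/2}\ge cD^{-1/2-s}$.

### 5. Proof of Theorem 2

For the upper bound, apply Lemma 3 with $q=2$ to Lemma 1 and, when $\lambda\ge2$, to Lemma 2. Then use Markov's inequality.

The two terms of $\theta_+$ come from two different tensors. In both cases the inputs are uniform signs, and we use $\Lambda\ge D\ge2$. We begin with two observations.

*Rounding.* There are at most $N=(kn)^{j-1}$ monomials of degree at most $j-1$ in the input. Let $B=\lceil rN\Lambda/\tau\rceil$. Round the coefficients of an admissible $Q$ toward zero to multiples of $1/B$, obtaining $\tilde Q$. Then
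$$
|F(Q(x))-F(\tilde Q(x))|\le1,\qquad\log(2B+1)\le C\log(\Lambda n). \tag{5}
$$
There are at most $(2B+1)^{rN}$ possible maps $\tilde Q$. On sign inputs, each takes at most $(2B+1)^r$ values.

*Resampling.* Let $\mathcal E$ be a function of a uniform sign vector $x$, with at most $e^{n/16}$ values. Given $x$, draw $x'$ uniformly from the fiber of $\mathcal E$ containing $x$. Then $x'$ is also uniform. If $u,u'$ are corresponding blocks of $n\ge32$ coordinates, then
$$
\Pr(|\langle u,u'\rangle|\le n/2)\ge\tfrac12. \tag{6}
$$
Indeed, by Hoeffding's inequality, the conditional probability of failure is at most $2e^{-n/8}$ divided by the probability of the fiber. The reciprocal of that probability has expectation equal to the number of fibers. Failure thus has probability at most $2e^{-n/16}$.

**A random tensor.** Take $n_1=\dots=n_j=n=\lceil C_1D\log\Lambda\rceil$. By (5), for any prescribed $c_1\in(0,1/16]$, a sufficiently large $C_1$ ensures $r\log(2B+1)\le c_1n$.

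Fix one rounded map $\tilde Q$, and resample with $\mathcal E=\tilde Q$. For a real tensor $A$, define
$$
Y=n^{-j/2}|A(x)-A(x')|,\qquad \Psi(A)=\mathbb E_{x,x'}Y.
$$
On the event (6), the tensors $x_1\otimes\dots\otimes x_j$ and $x'_1\otimes\dots\otimes x'_j$ have inner product at most $n^j/2$. Their distance is then at least $n^{j/2}$. If $A$ has independent uniform signs, Khintchine's inequality gives
$$
\mathbb E_A\Psi(A)\ge\frac1{2\sqrt2}.
$$

The function $\Psi$ is a seminorm. It is $2n^{-j/2}$-Lipschitz, because $\mathbb E_xA(x)^2=|A|^2$. By Talagrand's inequality [13], a convex $L$-Lipschitz function of independent signs deviates from its mean by $t$ or more with probability at most $Ce^{-ct^2/L^2}$. Hence
$$
\Pr_A(\Psi(A)<1/4)\le Ce^{-cn^j}.
$$
There are at most $\exp(c_1k^{j-1}n^j)$ rounded maps. For small $c_1$ and large $C_1$, a union bound gives one sign tensor $A$ with $\Psi(A)\ge1/4$ for all of them. Fix this tensor.

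For every rounded map we now have $\mathbb EY\ge1/4$ and $\mathbb EY^2\le4$. The Paley–Zygmund inequality gives $\Pr(Y\ge1/8)\ge1/256$. The inputs $x,x'$ have the same law and the same image under $\tilde Q$. Together with (5), this yields
$$
\Pr\Big(|A(x)-F(Q(x))|\ge\frac{n^{j/2}}{16}-1\Big)\ge\frac1{512}
$$
for every admissible pair. Here $\tau=cn^{-s-j}$ and $p\le10^{-4}$, so Lemma 4 gives
$$
e_j(D,p,\Lambda)\ge cn^{-s-j/2}\ge c(D\log\Lambda)^{-s-j/2}. \tag{7}
$$

**A reshaped Hadamard matrix.** Let $w$ be the least power of two with $w^{k-j}\ge C_1D\log\Lambda$, and put $n=w^{k-2}$. For an $n\times n$ Hadamard matrix $H$, take
$$
A(u,v)=u^{\mathsf T}H(v_1\otimes\dots\otimes v_{k-2}),\qquad u\in\{-1,1\}^n,\quad v_i\in\{-1,1\}^w .
$$
Expand each entry of $\tilde Q$ as a polynomial in $v$, with coefficients depending on $u$. The coefficients of monomials of degree $j-1$ are constant. There are at most $r(kw)^{j-2}$ other coefficients in total, and each takes at most $2B+1$ values. Let $\mathcal E(u)$ list them.

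For large $C_1$, the logarithm of the number of values of $\mathcal E$ is at most
$$
CDw^{j-2}\log(\Lambda n)\le n/16.
$$
Resample $u'$ from $u$ using $\mathcal E$, independently of $v$. Then $\tilde Q(u,v)=\tilde Q(u',v)$ for every $v$.

On the event (6) we have $|u-u'|^2\ge n$. The variable $Y=A(u-u',v)$ then satisfies
$$
\mathbb E_vY^2=n|u-u'|^2\ge n^2 .
$$
It is a polynomial of degree $k-2$ in independent signs, so Bonami's inequality [14] gives $\mathbb E_vY^4\le9^{k-2}(\mathbb E_vY^2)^2$. Applying Paley–Zygmund to $Y^2$ and using (6), we obtain $\Pr(|Y|\ge n/2)\ge\frac9{32}9^{2-k}$. As before,
$$
\Pr\big(|A(u,v)-F(Q(u,v))|\ge n/4-1\big)\ge\tfrac9{64}9^{2-k}>2p.
$$
Now $\tau=cn^{-s-2}$, and Lemma 4 gives
$$
e_j(D,p,\Lambda)\ge cn^{-1-s}\ge c(D\log\Lambda)^{-(1+s)(k-2)/(k-j)}. \tag{8}
$$
Together, (7) and (8) prove the lower bound. ∎

### 6. Proof of Corollary 1

For $j=k-1$, both exponents equal $s+(k-1)/2$. In general, put $\lambda=\lfloor(k-1)/(k-j)\rfloor\ge1$. Then
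$$
\theta_+\le(1+s)(\lambda+1)\le4s+2\lambda\le4\theta_-.
$$
For fixed $j$, both $(k-1)/(k-j)$ and $(k-2)/(k-j)$ tend to one as $k\to\infty$. This gives the last claim. ∎

## References

1. K. Cui, W. R. KhudaBukhsh and H. Koeppl, "Hypergraphon mean field games," *Chaos* 32 (2022), arXiv:2203.16223.
2. K. Cui and H. Koeppl, "Learning graphon mean field games and approximate Nash equilibria," *ICLR* (2022).
3. L. Neuhäuser, M. Scholkemper, F. Tudisco and M. T. Schaub, "Learning the effective order of a hypergraph dynamical system," arXiv:2306.01813.
4. T. P. Peixoto, L. Peel, T. Gross and M. De Domenico, "Graphs are maximally expressive for higher-order interactions," preprint (2026).
5. C. Rommens, P. Traversa, G. Ferraz de Arruda and Y. Moreno, "Beyond expressiveness in pairwise and higher-order models," arXiv:2609.26031.
6. W. Fernandez de la Vega, R. Kannan, M. Karpinski and S. Vempala, "Tensor decomposition and approximation schemes for constraint satisfaction problems," *STOC* (2005), 747–754.
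7. A. Schrijver, "Low rank approximation of polynomials," arXiv:1211.3569.
8. N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.* 58, 137–147 (1999).
9. S. B. Hopkins, P. Raghavendra and A. Shetty, "Matrix discrepancy from quantum communication," arXiv:2110.10099, Section 6.
10. R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *SOSA* (2021).
11. L. Babai, A. Gál, P. G. Kimmel and S. V. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.* 33, 137–166 (2003).
12. R. Latała, "Estimates of moments and tails of Gaussian chaoses," *Ann. Probab.* 34, 2315–2331 (2006).
13. M. Talagrand, "An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities," *Proc. Amer. Math. Soc.* 104, 905–909 (1988).
14. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 9.
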